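# The Price of Riemann Sums in Probabilistic Loop Invariants

Claude

*Autonomous unpublished manuscript*

### Sharp Bounds for Adaptive Partitions

**Abstract.** Batz, Katoen, Randone, and Winkler check invariants of continuous probabilistic programs by replacing integrals with upper Riemann sums. They propose adaptive partitions and direct integration as improvements. We determine how much such improvements can achieve, for non-nested loops and post-expectations with values in $[0,1]$.

(i) Suppose that a loop draws at most $s^2n^2$ samples and that each integral is bounded using $n$ optimally chosen Borel cells. As $n\to\infty$, a true value $p$ is inflated in the worst case to exactly $\Phi(\Phi^{-1}(p)+\pi s)$, where $\Phi$ is the standard normal distribution function.

(ii) For unbounded polynomial loops, allow a nondecreasing number $n_t$ of adaptive cells in round $t$, with a polynomial majorant of degree below $r$ on each cell. Scaling up the $n_t$ recovers every 1-bounded semialgebraic invariant to arbitrary accuracy if and only if $\sum_t n_t^{-2r}<\infty$.

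(iii) One fixed loop has the invariant $\min(1,x)$, yet has no statement-by-statement proof of a bound below 1, from suitable states with arbitrarily small $x>0$, whose annotations are definable from polynomials and the exponential function.

## 1 Introduction

A probabilistic loop is typically verified by exhibiting a *superinvariant*, a function of the state whose expected value does not grow during a round. With continuous sampling, this condition contains integrals, which SMT solvers cannot process.

*Riemann Invariants.* Batz et al. [1] bound each integral by an upper sum over $N$ equal subintervals. The resulting check is sound, and for polynomial programs it is decidable. They prove convergence for loop-free programs, and convergence of the *lower* sums for loops. As next steps they name adaptive and multi-dimensional partitions, and a combination with direct integration.

*Problem Statement.* We ask what these steps can gain:

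> *Suppose that exact integration proves a bound for a loop. How many cells are needed to prove almost the same bound, if both the cells and the invariant may be chosen optimally?*

*Illustrative Example: A Fair Gambler.* In the following loop, a gambler stakes a shrinking fraction $a$ of her fortune $x$ on fair bets. The symbol $\dot-$ denotes subtraction truncated at 0.

```
while (x < 1 ∧ a ≤ 1/2) {
    u :≈ unif[0,1];  x := x·((1 ∸ a) + 2·a·u);  a := a·(1 ∸ a)
}
```

The invariant $\min(1,x)$ shows that she reaches $x\ge1$ with probability at most her initial fortune. Now start with $a=\frac12$ and any $x>0$. For every $N$, the best bound provable with $N$ cells is 1. This remains true for arbitrary invariants and for cells that depend on the state (Appendix A.5).

The reason is that the stake in round $t$ is about $1/t$. The variances, of order $1/t^2$, are summable. The rounding errors, of order $1/(Nt)$, are not.

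*Approach.* The same comparison drives our upper bounds:

> *Composing an invariant with a concave function creates slack proportional to the variance of a round. Well-placed cells keep the rounding error almost within this slack.*

*Contributions.* All results concern non-nested loops and post-expectations with values in $[0,1]$.

- **The exact worst case.** We find the asymptotically largest loss caused by optimal Borel partitions, including its constant $\pi$. Loops that add up independent samples come arbitrarily close to it.
- **Thresholds for unbounded loops.** We characterize the nondecreasing cell budgets that recover all 1-bounded semialgebraic invariants of polynomial loops. We do so for uniform, adaptive, and higher-order rules.
- **A barrier beyond partitions.** No statement-by-statement rule with annotations in real arithmetic, even with exponentials, matches exact invariants up to a constant error below 1.

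*Paper Structure.* Section 2 gives an overview and Section 3 fixes the model. Sections 4–6 state the three groups of results. Section 7 discusses related work, and Section 8 concludes. The proofs are in Appendix A.

## 2 A Bird's Eye View

### 2.1 Highlights and Comparison

*The Loss Is Due to the Sums.* In [1], upper sums fail on a loop whose termination probability is the Dirichlet function. Exact integration would not rescue a semialgebraic invariant there: a semialgebraic majorant of that function is at least 1 almost everywhere on $[0,1]$. Our gambler has a piecewise linear exact invariant, so the loss comes from the integration rule alone.

*Adaptivity Gains Exactly a Square Root.* Suppose that round $t$ may use $Kn_t$ cells, where $K$ is a large constant. Section 5 proves the following thresholds.

| Rule | Exact invariants are recovered iff | For $n_t\approx t^\alpha$ |
|---|---|---|
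| Uniform cells, as in [1] | $\sum n_t^{-1}<\infty$ | $\alpha>1$ |
| Adaptive cells | $\sum n_t^{-2}<\infty$ | $\alpha>1/2$ |
| Adaptive cells, polynomials of degree $<r$ | $\sum n_t^{-2r}<\infty$ | $\alpha>1/(2r)$ |

A constant number of cells fails in every row.

### 2.2 Limitations and Assumptions

The constant $\pi$ is asymptotic and refers to arbitrary Borel cells, which need not be computable. With intervals as cells and a semialgebraic invariant, we obtain the same order of error with a constant that depends on the program and the invariant. A growing budget does not give a single finite SMT query.

Our rules integrate one sample at a time. The lower bounds in Sections 4 and 5 use one sample per round, so multi-dimensional partitions within a round do not affect them. We do not treat partitions that span several rounds.

### 2.3 Where the Square Root and the Constant Come From

Here is the intuition behind Section 4. Rounding a variable with density $\varrho$ upward to $n$ optimal levels costs about $(\int\sqrt\varrho)^2/(2n)$. By Carlson's inequality [5], this is at most $\pi\sqrt v/n$, where $v$ is the variance.

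For an increasing concave function $G$, Jensen's inequality leaves a slack of about $|G''|v/2$. The net loss per sample is therefore about
$$\max_v\Big(\frac{\pi G'\sqrt v}{n}-\frac{|G''|v}{2}\Big)=\frac{\pi^2G'^2}{2|G''|\,n^2}.$$
It has order $n^{-2}$, although a single upper sum has an error of order $n^{-1}$. The technical challenge is to prove this uniformly over all distributions, including those with atoms and rare large jumps.

## 3 Preliminaries

### 3.1 Programs

We use the language and the weakest pre-expectation transformer $\mathsf{wp}$ of [1]. Variables range over the non-negative reals, and an *expectation* maps states to $[0,\infty]$.

A *loop* has the form $C=\texttt{while}(\varphi)\{B\}$. Its body $B$ is built from `skip`, `diverge`, assignments, `observe`, uniform sampling from $[0,1]$, conditionals, coin flips, and sequencing. We write $k\ge1$ for the number of sampling statements in $B$. Expressions and guards are Borel. The loop is *polynomial* if its expressions are built from variables and rational constants using $+,\dot-,\cdot$, and its guards are Boolean combinations of comparisons between such expressions.

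The post-expectation $f$ is always Borel with values in $[0,1]$. An *exact superinvariant* is a Borel expectation $I$ such that
$$[\neg\varphi]\cdot f+[\varphi]\cdot\mathsf{wp}[B](I)\le I.$$
The least one is $\mathsf{wp}[C](f)$. The syntactic expectations of [1] are semialgebraic.

### 3.2 Rules and Certificates

**Definition 3.1 (Rules).** Let $h:[0,1]\to\mathbb R\cup\{\infty\}$ be bounded below, and let $n,r\ge1$.

- $U_n^{\rm unif}(h)=\frac1n\sum_{i<n}\sup_{[i/n,(i+1)/n]}h$.
- $U_n^r(h)$ is the infimum of $\int_0^1q$ over all $q\ge h$ that agree with a polynomial of degree $<r$ on each cell of some partition of $[0,1]$ into at most $n$ Borel sets.
- $U_n^{r,\rm int}(h)$ is defined in the same way, with intervals as cells. △

Thus $U_n^1$ is the best upper sum with $n$ cells. We have $U_n^r\le U_n^{r,\rm int}\le U_n^{\rm unif}$, and all three dominate the integral on Borel functions. Each rule $U$ satisfies
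$$h\le h'\ \Rightarrow\ U(h)\le U(h'),\qquad U(\alpha+\beta h)=\alpha+\beta U(h)\quad(\alpha\in\mathbb R,\ \beta\ge0).\tag{1}$$

Given a rule, define $\mathsf{up}_n[B]$ like $\mathsf{wp}[B]$, with $U_n$ in place of each integral. The infimum over partitions is taken separately in every state.

**Definition 3.2 (Certificates).** A *budget* is a sequence $\mathbf n=(n_0,n_1,\dots)$ of positive integers. A *certificate* is a sequence of arbitrary expectations $I_0,I_1,\dots$ such that
$$[\neg\varphi]\cdot f+[\varphi]\cdot\mathsf{up}_{n_t}[B](I_{t+1})\le I_t\qquad\text{for all }t.$$
Let $\mathsf{best}_{\mathbf n}(\sigma)$ be the infimum of $I_0(\sigma)$ over all certificates. A superscript indicates the rule, and a subscript $n$ denotes the constant budget. △

A Riemann superinvariant of [1] is a constant certificate for the uniform rule and a constant budget. Lower bounds on $\mathsf{best}$ therefore apply to it.

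A loop *runs at most $T$ rounds* from $\sigma$ if it does so for all values of the samples and coins.

**Lemma 3.3.** *For every rule, $\mathsf{wp}[C](f)\le\mathsf{best}_{\mathbf n}\le1$. If $C$ runs at most $T$ rounds from $\sigma$, then $\mathsf{best}_{\mathbf n}(\sigma)$ depends on the budget only through $n_0,\dots,n_{T-1}$.*

Let $I\le1$ be an exact superinvariant. For a statement in $B$ that samples a variable $u$, let $J$ be the exact pre-expectation of $I$ under the part of $B$ that follows this statement. We call the functions $\xi\mapsto J(\sigma[u\mapsto\xi])$ the *integrands* of $I$.

**Lemma 3.4 (Lifting).** *Let $H_0\ge H_1\ge\cdots$ be nondecreasing concave functions on $[0,1]$ with $H_j(y)\ge y$. Suppose that*
$$U_{n_{\lfloor j/k\rfloor}}(H_{j+1}\circ h)\le H_j\Big(\int_0^1h\Big)$$
*for all $j$ and all integrands $h$ of $I$. Then $I_t=H_{kt}\circ I$ is a certificate.*

## 4 The Worst Case for Optimal Partitions

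Let $\Phi$ be the standard normal distribution function, and put
$$\Gamma(p,\theta)=\Phi\big(\Phi^{-1}(p)+\theta\big),\qquad \Gamma(0,\theta)=0,\quad\Gamma(1,\theta)=1.$$

### 4.1 An Upper Bound for All Loops

**Theorem 4.1.** *For all $s,\eta>0$ there is an $n_*$ with the following property. For every loop $C$, post-expectation $f$, and state $\sigma$, and every budget with $\min_tn_t\ge n_*$ and $k\sum_tn_t^{-2}\le s^2$,*
$$\mathsf{best}^1_{\mathbf n}(\sigma)\le\Gamma\big(\mathsf{wp}[C](f)(\sigma),\,\pi s\big)+\eta.$$
*If $C$ runs at most $T$ rounds from $\sigma$, the sum may be restricted to $t<T$.*

The threshold $n_*$ does not depend on the program. The theorem assumes neither termination nor continuity.

### 4.2 A Matching Lower Bound

Let $g$ be a polynomial with rational coefficients such that $g\ge0$ and $g'>0$ on $[0,1]$. Consider the post-expectation $[x\ge y]$ and the polynomial loop $\mathsf{Sum}_g$:

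```
while (i ≥ 1) { u :≈ unif[0,1];  x := x + g(u);  i := i ∸ 1 }
```

Write $\mathrm{sd}(g)$ for the standard deviation of $g(u)$, and let
$$\kappa(g)=\frac{\big(\int_0^1\sqrt{g'}\big)^2}{2\,\mathrm{sd}(g)}.$$

**Theorem 4.2.** *Let $0<p<1$ and $s>0$. There are integer states $\sigma_n$ from which $\mathsf{Sum}_g$ runs $\lfloor s^2n^2\rfloor$ rounds, such that*
$$\mathsf{wp}[\mathsf{Sum}_g]([x\ge y])(\sigma_n)\to p
\qquad\text{and}\qquad
\liminf_{n\to\infty}\mathsf{best}^1_n(\sigma_n)\ge\Gamma\big(p,\kappa(g)s\big).$$
*Moreover, $g$ can be chosen with $\kappa(g)$ arbitrarily close to $\pi$.*

Together, the two theorems give the exact worst case.

**Corollary 4.3.** *Fix $0<p<1$ and $s>0$. Consider sequences of instances $(C_n,f_n,\sigma_n)$ whose true values tend to $p$, where $C_n$ has $k_n$ sampling statements and runs at most $s^2n^2/k_n$ rounds from $\sigma_n$. The supremum of $\limsup_n\mathsf{best}^1_n(\sigma_n)$ over these sequences is $\Gamma(p,\pi s)$.*

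**Example 4.4.** For $g(u)=u$ we obtain the Irwin–Hall loop, a case study of [1], and $\kappa(g)=\sqrt3$. Suppose that a tail probability after $T$ rounds tends to $0.01$, and that we want to certify the bound $0.02$. For large $T$, this loop needs more than $6.3\sqrt T$ cells, however they are placed. On the other hand, $11.6\sqrt T$ Borel cells suffice for every loop with $T$ rounds and one sample per round.

## 5 Budgets for Unbounded Loops

A budget is *adequate* for a rule if
$$\inf_{K\ge1}\mathsf{best}_{K\mathbf n}\le I$$
for every polynomial loop, every post-expectation, and every semialgebraic exact superinvariant $I\le1$.

For each $r$, one loop defeats all inadequate nondecreasing budgets. We call it $\mathsf{Bet}_r$. The binary digits of $z$ tell the gambler when to halve her stake.

```
while (x < 1 ∧ a ≤ 1/2) {
    u :≈ unif[0,1];  x := x·((1 ∸ a) + (r+1)·a·u^r);
    z := 2·z;  if (z ≥ 1) { z := z ∸ 1;  a := a/2 }
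}
```

The factor multiplying $x$ has mean 1. By concavity, $\min(1,x)$ is an exact superinvariant for $f=[x\ge1]$.

**Theorem 5.1.** *Let $r\ge1$, and write $S(\mathbf n)=\big(\sum_tn_t^{-2r}\big)^{1/2}$.*

1. *For every polynomial loop and every semialgebraic exact superinvariant $I\le1$, there is a constant $c$ such that $\mathsf{best}^{r,\rm int}_{\mathbf n}\le I+c\,S(\mathbf n)$ for all budgets.*
2. *If $\mathbf n$ is nondecreasing and $S(\mathbf n)=\infty$, there is a real $z_0\in[0,1)$ such that $\mathsf{Bet}_r$ has $\mathsf{best}^r_{K\mathbf n}(\sigma)=1$ for all $K$ and all states with $x>0$, $a=\frac12$, and $z=z_0$.*

*Hence a nondecreasing budget is adequate for $U^r$, or for $U^{r,\rm int}$, if and only if $\sum_tn_t^{-2r}<\infty$.*

For $r=1$, Theorem 4.1 gives more than adequacy. If $\sum_tn_t^{-2}<\infty$, then $\mathsf{best}^1_{K\mathbf n}\to\mathsf{wp}[C](f)$ for *every* loop, uniformly in the state.

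The uniform rule needs quadratically more cells.

**Proposition 5.2.** *A budget is adequate for $U^{\rm unif}$ if and only if $\sum_tn_t^{-1}<\infty$.*

## 6 Beyond Partitions

One might still hope for a different rule that produces a single finite formula. Candidates include changes of variables, quadrature with remainder bounds, and symbolic integration whenever the result stays in the assertion language. We treat all such rules together.

An *annotation proof* attaches a real-valued Borel expectation to every program point. Each annotation must dominate the exact pre-expectation, under the next statement or branching, of the annotations that follow it. The exit annotation must dominate $f$.

The proof is *exp-definable* if all annotations are first-order definable in $(\mathbb R,+,\cdot,\exp)$ with real parameters. This includes the syntactic expectations of [1] and the exponentials in its case studies. Any sound statement-by-statement rule whose outputs stay in this language produces exp-definable proofs.

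For polynomial guards $\psi_0,\psi_1$ in $u_1,\dots,u_d$, let $\mathsf{Duel}(\psi_0,\psi_1)$ be the following loop, with $f=[x\ge1]$. Here `sample` draws $u_1,\dots,u_d$ in this order.

```
while (x < 1 ∧ a ≤ 1/2) {
    { sample;  if (ψ0) { x := x·(1 ∸ a) } }
    [1/2]
    { sample;  if (ψ1) { x := x·(1 + a) } };
    a := a·(1 ∸ a)
}
```

Let $v_b$ be the volume of $\psi_b$ in $[0,1]^d$. A round multiplies $x$ by a factor of mean $1+a(v_1-v_0)/2$. So $\min(1,x)$ is an exact superinvariant whenever $v_1\le v_0$.

**Theorem 6.1.** *Let $d=3$, and let both guards be $u_2^2+u_3^2\le1\wedge u_2\le u_1$. In every exp-definable annotation proof for $\mathsf{Duel}(\psi_0,\psi_1)$, the annotation at the loop head is at least 1 in all states with $x>0$ and $a=\frac12$.*

The theorem concerns the program as written. This instance could be repaired by moving the coin flip after the test. A method that handled all instances, however, would have the following consequence.

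**Proposition 6.2.** *Suppose that a sound, recursively enumerable proof system proves some rational bound below 1 at $\sigma$ whenever $\sigma$ is rational and a polynomial loop has a syntactic exact superinvariant with $I(\sigma)\le\frac12$. Then one can decide whether $v_1\le v_0$, for any two subsets of a unit cube given by polynomial guards.*

Deciding equality of such volumes is a form of the equality problem for periods [13], for which we know of no algorithm.

## 7 Related Work

*Guaranteed Bounds.* The closest work is [1], whose rule and proposed extensions we analyze. Sound discretizations also underlie [3, 19]. Caesar [17] is the verifier used in [1], and de Medeiros et al. [7] use Riemann integrals in a program logic for exact samplers. We know of no earlier matching bounds on the number of cells needed to verify loops.

*Quantization and Approximation.* Level densities and randomly shifted levels are standard tools of quantization theory [11]. Our extremal density is the square of the extremal function in Carlson's inequality [5]. The graded meshes in Appendix A.4 go back to Rice [16], and the derivative estimate there is of the kind used in Yomdin–Gromov parametrizations. Pagès and Sagna [15] obtain sum-of-squares error bounds for quantized backward schemes under Lipschitz assumptions. Theorem 4.1 concerns one-sided rounding and needs no regularity.

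*Martingales.* Mertens and Zamir [14] showed that the maximal variation of a bounded martingale has order $\sqrt T$ and a Gaussian profile, and De Meyer [8] extended this to other measures of variation. These are the closest mathematical precedents for Section 4. Here the rounding errors also feed back into the function that is rounded next. The curve $\Gamma$ appears in Gaussian differential privacy [9], and square-summability is familiar from Kakutani's dichotomy [12].

*Assertion Languages.* Wand [18] showed that Hoare logic can be incomplete because the necessary assertions are inexpressible. An expressive language for discrete probabilistic programs is given in [2]. In Theorem 6.1 the loop invariant is expressible, and the intermediate assertions cannot even be approximated well enough.

## 8 Conclusion

Adaptive partitions reduce the worst-case number of cells for $T$ rounds from order $T$ to order $\sqrt T$, and no placement of the cells does better. Higher-order rules lower the exponent further, but never make a constant budget adequate. It remains open to identify the loops for which a constant budget suffices, and to find the analogous laws for unbounded post-expectations.

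## Appendix A: Proofs

### A.1 Proofs of Lemmas 3.3 and 3.4

*Lemma 3.3.* By structural induction, $\mathsf{up}_n[B]$ is monotone, dominates $\mathsf{wp}[B]$ on Borel expectations, and satisfies $\mathsf{up}_n[B](1)\le1$. Hence $I_t=1$ is a certificate. For any certificate, induction on $j$ shows that the $j$-th Kleene approximant of $\mathsf{wp}[C](f)$ lies below every $I_t$. This proves the first claim.

For the second claim, put $I_t^*=[\neg\varphi]f+[\varphi]$ for $t\ge T$. For $t<T$, define $I_t^*$ by equality in Definition 3.2. This is a certificate. Every state reachable from $\sigma$ in $T$ rounds violates $\varphi$, so every certificate satisfies $I_T\ge I_T^*$ on those states. Backward induction over reachable states gives $I_0(\sigma)\ge I_0^*(\sigma)$. Finally, $I_0^*$ involves only $n_0,\dots,n_{T-1}$. ∎

*Lemma 3.4.* Fix $t$. Let $B'$ be a subprogram of $B$ with $k'$ sampling statements, and let $J$ be the exact pre-expectation of $I$ under the part of $B$ following $B'$. We show by structural induction that
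$$\mathsf{up}_{n_t}[B'](H_{j+k'}\circ J)\le H_j\circ\mathsf{wp}[B'](J)
\qquad\text{for } kt\le j\le k(t+1)-k'.$$

- For `skip` and assignments, the two sides agree.
- For `observe` and `diverge`, use $H_j(0)\ge0$.
- For sampling, this is the hypothesis.
- For sequencing, apply the induction hypothesis twice and use monotonicity.
- For conditionals and coins, a branch with $k''\le k'$ sampling statements has $H_{j+k'}\le H_{j+k''}$, so the induction hypothesis applies to it. Combine the branches by concavity of $H_j$.

Take $B'=B$ and $j=kt$. Where $\varphi$ holds, we obtain $\mathsf{up}_{n_t}[B](I_{t+1})\le H_{kt}\circ\mathsf{wp}[B](I)\le I_t$. Elsewhere, $f\le I\le I_t$. ∎

### A.2 Proof of Theorem 4.1

**Lemma A.1 (Rounding).** *Let $G_\tau(p)$ be smooth on a compact rectangle $0\le p\le1$, $0\le\tau\le\tau_*$. Suppose that $G_\tau'>0$ and $G_\tau''<0$, where primes denote derivatives in $p$. For every $\gamma>0$, the following holds for all large $n$, uniformly in $\tau$ and in Borel functions $h:[0,1]\to[0,1]$. With $p=\int h$,*
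$$U_n^1(G_\tau\circ h)\le G_\tau(p)+\frac1{n^2}\Big(\frac{\pi^2G_\tau'(p)^2}{2|G_\tau''(p)|}+\gamma\Big).$$

*Proof.* Write $G=G_\tau$, $\alpha=G'(p)$, and $\beta=-G''(p)$. By compactness, $G'$ and $-G''$ are uniformly continuous and lie between two positive constants. All estimates below are therefore uniform in $p$ and $\tau$.

Fix $\lambda>1$, and set
$$m=\lfloor n/\lambda\rfloor,\qquad\rho=\frac{\lambda^3\pi\alpha}{\beta m}.$$
Draw $\xi$ uniformly from $[0,\pi/m)$. We use at most $n$ *levels*:

- the numbers $j/(n-m)$ for $1\le j\le n-m$;
- those numbers $p+\rho\tan(\xi+j\pi/m)$, $0\le j<m$, that lie in $[0,1]$.

Let $Q(x)$ be the least level that is at least $x$. Let $D(x)=G(p)+\alpha(x-p)-G(x)$. We claim that, for large $n$ and all $x\in[0,1]$,
$$\mathbb E_\xi\big[G(Q(x))-G(x)\big]\le D(x)+\frac{\lambda^5\pi^2\alpha^2}{2\beta m^2}.\tag{2}$$

Put $y=x-p$. Choose $y_0>0$, independently of $n$, so that the following hold when $|y|\le y_0$, $0\le\zeta\le\pi/m$, and $n$ is large:
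$$G'(x)\le\lambda\alpha,\qquad
D(x)\ge\frac{\beta y^2}{2\lambda},\qquad
0\le\frac{\tan\zeta}{1-(y/\rho)\tan\zeta}\le\lambda\zeta.$$
The last condition can be met because $(y/\rho)\tan\zeta=O(y_0)$ and $\tan\zeta/\zeta\to1$ as $\zeta\to0$.

*Case $|y|\le y_0$.* Let $\omega=\arctan(y/\rho)$. The distance $\zeta$ from $\omega$ up to the next point of $\xi+(\pi/m)\mathbb Z$ is uniform on $[0,\pi/m)$. The addition formula gives
$$p+\rho\tan(\omega+\zeta)-x=\Big(\rho+\frac{y^2}\rho\Big)\frac{\tan\zeta}{1-(y/\rho)\tan\zeta}\ge0.$$
The number $p+\rho\tan(\omega+\zeta)$ either is a level or exceeds the level 1. In both cases $Q(x)-x\le\lambda\zeta(\rho+y^2/\rho)$. By concavity, the left side of (2) is at most
$$\lambda^2\alpha\,\frac{\pi}{2m}\Big(\rho+\frac{y^2}\rho\Big)
=\frac{\lambda^5\pi^2\alpha^2}{2\beta m^2}+\frac{\beta y^2}{2\lambda},$$
which proves (2).

*Case $|y|>y_0$.* Here $D(x)$ is bounded below by a positive constant. The equally spaced levels give $G(Q(x))-G(x)=O(1/(n-m))$. So (2) holds for large $n$.

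Now substitute $x=h(u)$ in (2) and integrate over $u$. Since $\int D\circ h=G(p)-\int G\circ h$, some value of $\xi$ satisfies
$$\int G\circ Q\circ h\le G(p)+\frac{\lambda^5\pi^2\alpha^2}{2\beta m^2}.$$
The integrand is a Borel majorant of $G\circ h$ with at most $n$ values. Since $\lambda^5n^2/m^2\to\lambda^7$, choosing $\lambda$ close to 1 proves the lemma. ∎

*Proof of Theorem 4.1.* For $0<\gamma<\frac12$ and $0\le\tau\le s^2+1$, define
$$G_\tau(p)=\Gamma\big(\gamma+(1-2\gamma)p,\ \pi\sqrt{\tau+\gamma}\big)+\gamma(1+\tau).$$
This function is smooth, increases with $\tau$, and satisfies $G_\tau(p)\ge p$. By uniform continuity of $\Gamma$, we can fix $\gamma$ so that
$$G_{s^2+\gamma}(p)\le\Gamma(p,\pi s)+\eta\qquad\text{for all }p.\tag{3}$$

With $z=\Phi^{-1}(q)$, the partial derivatives of $\Gamma(q,\theta)$ are
$$\Gamma_q=e^{-\theta z-\theta^2/2},\qquad
\Gamma_{qq}=-\frac{\theta\,\Gamma_q}{\Phi'(z)},\qquad
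\Gamma_\theta=\Phi'(z+\theta)=\frac{\theta\,\Gamma_q^2}{|\Gamma_{qq}|}.$$
Thus $G_\tau'>0$ and $G_\tau''<0$. For $\theta=\pi\sqrt{\tau+\gamma}$ we have $d\theta/d\tau=\pi^2/(2\theta)$. The factor $1-2\gamma$ cancels in $G_\tau'^2/|G_\tau''|$, so
$$\partial_\tau G_\tau=\frac{\pi^2G_\tau'^2}{2|G_\tau''|}+\gamma.$$

Apply Lemma A.1 with $\gamma/2$, and use uniform continuity of $\partial_\tau G_\tau$. This yields an $n_*$ such that
$$U_n^1(G_\tau\circ h)\le G_{\tau+n^{-2}}\Big(\int h\Big)$$
for all $n\ge n_*$, all $\tau\le s^2+\gamma$, and all Borel $h:[0,1]\to[0,1]$.

Suppose now that $k\sum_tn_t^{-2}\le s^2+\gamma$. Apply Lemma 3.4 to $I=\mathsf{wp}[C](f)$ with
$$H_j=G_{\tau_j},\qquad\tau_j=\sum_{i\ge j}n_{\lfloor i/k\rfloor}^{-2}.$$
The resulting certificate has $I_0\le G_{s^2+\gamma}\circ I$, and (3) gives the bound.

If the loop runs at most $T$ rounds, Lemma 3.3 lets us first enlarge $n_T,n_{T+1},\dots$ until they contribute at most $\gamma$ to the sum. ∎

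### A.3 Proof of Theorem 4.2

*Step 1: one sample.* Let $e_n=U_n^1(g)-\int g$. Equal intervals give $e_n=O(1/n)$. We show that
$$\liminf_n\, n\,e_n\ge\frac12\Big(\int\sqrt{g'}\Big)^2.\tag{4}$$

Given a partition, let $c_1<\dots<c_l=1$, with $l\le n$, be the distinct positive suprema of its cells. Put $c_0=0$. A point of $(c_{i-1},c_i]$ lies in a cell on which the supremum of $g$ is at least $g(c_i)$. Let $w_i=c_i-c_{i-1}$, and let $m_i$ be the minimum of $g'$ on $[c_{i-1},c_i]$. Then the upper sum exceeds $\int g$ by at least
$$\frac12\sum_im_iw_i^2\ge\frac1{2n}\Big(\sum_i\sqrt{m_i}\,w_i\Big)^2.$$
For partitions with excess $O(1/n)$, the left side forces $\max_iw_i=O(n^{-1/2})$. The sum on the right then tends to $\int\sqrt{g'}$. This proves (4).

*Step 2: many samples.* Let $T=\lfloor s^2n^2\rfloor$. For large $n$, let $\sigma_n$ have $i=T$, $x=u=0$, and
$$y=\Big\lfloor T\int g-\Phi^{-1}(p)\,\mathrm{sd}(g)\sqrt T\Big\rfloor\ge0.$$
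Let $X_j$ be a sum of $j$ independent copies of $g(u)$. By the central limit theorem, $(X_T-y)/(\mathrm{sd}(g)\sqrt T)$ converges in law to $Z+\Phi^{-1}(p)$, where $Z$ is standard normal. The true values therefore tend to $p$.

Fix $L>0$, let $\Lambda(v)=1/(1+e^{-v})$, and put
$$F(x)=\Lambda\Big(\frac{L(x-y)}{\sqrt T}-\sqrt L\Big)-\Lambda(-\sqrt L).$$
Then $F\le[x\ge y]$, $F'>0$, and $|F''|\le(L/\sqrt T)F'$. Set
$$\ell=g(1)+1,\qquad\delta=e_n\exp(-L\ell/\sqrt T),\qquad W_j(x)=\mathbb E\,F(x+X_j+j\delta).$$
For large $n$ we have $\delta\le1$.

Each $W_j$ inherits the inequality $|W_j''|\le(L/\sqrt T)W_j'$. If $\mu$ is the minimum of $W_j'$ on $[x,x+\ell]$, its maximum there is thus at most $\mu\exp(L\ell/\sqrt T)$. On every cell, the excess of the upper sum of $W_j(x+g)$ is at least $\mu$ times that of $g$. Hence
$$U_n^1\big(W_j(x+g)\big)\ge\int W_j(x+g)+\mu e_n\ge\int W_j(x+g+\delta)=W_{j+1}(x).$$

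By backward induction, every certificate satisfies $I_t\ge W_{T-t}(x)$ on states with $i=T-t$ and the chosen $y$. So $\mathsf{best}^1_n(\sigma_n)\ge W_T(0)$.

By (4), $\liminf_n T\delta/(\mathrm{sd}(g)\sqrt T)\ge\kappa(g)s$. Therefore
$$\liminf_nW_T(0)\ge\mathbb E\,\Lambda\Big(L\,\mathrm{sd}(g)\big(Z+\Phi^{-1}(p)+\kappa(g)s\big)-\sqrt L\Big)-\Lambda(-\sqrt L).$$
As $L\to\infty$, the right side tends to $\Gamma(p,\kappa(g)s)$.

*Step 3: the constant.* If $g$ is the quantile function of a positive continuous density $\varrho$ on a compact interval, then $\int_0^1\sqrt{g'}=\int\sqrt\varrho$. The density
$$\varrho(v)=\frac2\pi(1+v^2)^{-2}$$
has variance 1 and satisfies $(\int\sqrt\varrho)^2=2\pi$. The quantile functions of its normalized restrictions to $[-R,R]$ therefore have $\kappa\to\pi$ as $R\to\infty$.

These functions are $C^1$ with positive derivative. Add a constant to make them positive, and approximate them in the $C^1$ norm by rational polynomials. This changes $\kappa$ by arbitrarily little. Negative coefficients are expressed in the program by one use of $\dot-$. ∎

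### A.4 Proofs of Theorem 5.1(1) and Proposition 5.2

**Lemma A.2 (Graded Cells).** *Let $h:[0,1]\to[0,1]$ and $m\in\mathbb R$. Suppose that $[0,1]$ splits into at most $M$ intervals, inside each of which $h$ is $C^{r+1}$ and none of $h-m,h',h^{(r)},h^{(r+1)}$ changes sign. Then, for all $n$,*
$$U_n^{r,\rm int}(h)\le\int h+c\big(\|h-m\|_2\,n^{-r}+n^{-2r}\big),$$
*where $c$ depends only on $M$ and $r$.*

*Proof.* Implied constants depend only on $M$ and $r$. Write $\Delta=\|h-m\|_2$. Fix one of the intervals, and let $d(u)$ be the distance from $u$ to its nearer endpoint. Since $|h-m|$ is monotone on this interval,
$$|h(u)-m|\le\Delta\,d(u)^{-1/2}.$$

The function $|h^{(r)}|$ is also monotone. Take the $r$-th finite difference of $h$ with step $d(u)/(2r)$, starting at $u$ and moving in a direction in which $|h^{(r)}|$ does not decrease. By the mean value theorem, its absolute value is at least $(d(u)/2r)^r|h^{(r)}(u)|$. By the preceding bound, it is at most $2^r\Delta(d(u)/2)^{-1/2}$. Hence
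$$|h^{(r)}(u)|=O\big(\Delta\,d(u)^{-r-1/2}\big).$$

If $n<2M$, the majorant 1 suffices. Otherwise let $\nu=\lfloor n/2M\rfloor$. Halve each interval, and cut a half of length $\ell$ at the distances
$$d_i=\ell\,(i/\nu)^{2r+2},\qquad0\le i\le\nu,$$
from its outer endpoint. This gives at most $n$ cells.

On the outermost cell, including the endpoint, use the majorant 1. The excess is at most $\nu^{-2r-2}$.

For $i\ge1$, the cell between $d_i$ and $d_{i+1}$ has width $O(d_i/i)$. Use the Taylor polynomial of degree $r-1$, raised by the bound on its remainder. The excess is
$$O\big((d_i/i)^{r+1}\,\Delta\,d_i^{-r-1/2}\big)=O(\Delta\,\nu^{-r-1}).$$
Summing over the cells proves the lemma. ∎

*Proof of Theorem 5.1(1).* We use two published facts.

- If the fibers of a semialgebraic family have finite volume, this volume is definable in $\mathbb R_{\rm an,exp}$ as a function of the parameters [6].
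- The structure $\mathbb R_{\rm an,exp}$ is o-minimal. By $C^{r+1}$ cell decomposition, the members of a definable family of functions on $[0,1]$ therefore split into a uniformly bounded number of $C^{r+1}$ pieces, on which the derivatives of orders $0,\dots,r+1$ have constant sign [10].

Each exact pre-expectation of $I$ within $B$ is a finite linear combination, over the coin outcomes, of integrals of bounded semialgebraic functions over cubes. By the first fact, the integrands $h$ of $I$ form finitely many definable families.

For $0<\varepsilon\le1$, put
$$\chi(y)=y+\varepsilon y(1-y).$$
This map of $[0,1]$ to itself is nondecreasing, concave, and 2-Lipschitz. By the second fact, Lemma A.2 applies to $\chi\circ h$ with one value of $M$ for all $h$, $\varepsilon$, and $m$.

Let $h$ have mean $p$ and variance $v$. Then $\int\chi\circ h=\chi(p)-\varepsilon v$ and $\|\chi\circ h-\chi(p)\|_2\le2\sqrt v$. Hence
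$$U_n^{r,\rm int}(\chi\circ h)\le\chi(p)-\varepsilon v+2c\sqrt v\,n^{-r}+cn^{-2r}
\le\chi(p)+\frac{c^2+c}{\varepsilon}\,n^{-2r}.$$
By (1), Lemma 3.4 applies with
$$H_j=\chi+\frac{c^2+c}{\varepsilon}\sum_{i\ge j}n_{\lfloor i/k\rfloor}^{-2r}.$$
It gives
$$\mathsf{best}^{r,\rm int}_{\mathbf n}\le I+\frac\varepsilon4+\frac{k(c^2+c)\,S(\mathbf n)^2}{\varepsilon}.$$
If $S(\mathbf n)\le1$, take $\varepsilon=S(\mathbf n)$. Otherwise use $\mathsf{best}\le1$. ∎

*Proof of Proposition 5.2.* By the same two facts, the integrands have total variation at most some constant $c$. Thus $U_n^{\rm unif}(h)\le\int h+c/n$. Lemma 3.4 with $H_j(y)=y+c\sum_{i\ge j}n_{\lfloor i/k\rfloor}^{-1}$ gives
$$\mathsf{best}^{\rm unif}_{\mathbf n}\le I+kc\sum_tn_t^{-1}.$$
Applied to $K\mathbf n$, this proves sufficiency.

For necessity, consider `while (u > 0) { u :≈ unif[0,1] }` with $f=1$. It has the exact superinvariant $[u=0]$. Given a certificate for $K\mathbf n$, let $m_t=\min(1,\inf_{u>0}I_t)$. The first cell contains 0, so
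$$1-m_t\le\Big(1-\frac1{Kn_t}\Big)(1-m_{t+1}).$$
If $\sum_tn_t^{-1}=\infty$, it follows that $m_0=1$. ∎

### A.5 Proof of Theorem 5.1(2)

**Lemma A.3 (Drift).** *Let $g$ be a function on a set $\Omega$ with $-1\le g\le r$, where $r\ge1$. Let $E_0,E_1,\dots$ be functionals satisfying (1). Let $0\le a_t\le\frac12$, with*
$$\sum_ta_t^2<\infty,\qquad\sum_ta_tE_t(g)=\infty.$$
*Suppose that the functions $V_t:(0,\infty)\to[0,\infty]$ satisfy $V_t(x)\ge1$ for $x\ge1$, and*
$$V_t(x)\ge E_t\big(V_{t+1}(x(1+a_tg))\big)\qquad\text{for }x<1.$$
*Then $V_0\ge1$ everywhere.*

*Proof.* Fix $T$. For $t\le T$, put
$$c_t=\exp\sum_{j=t}^{T-1}\big(2r^2a_j^2-a_jE_j(g)\big).$$
We show by backward induction that $V_t(x)\ge1-c_t/x$. This is immediate if $x\ge1$ or $t=T$. Otherwise, use (1) and the inequality $1/(1+y)\le1-y+2y^2$, valid for $y\ge-\frac12$:
$$V_t(x)\ge1-\frac{c_{t+1}}x\big(1-a_tE_t(g)+2r^2a_t^2\big)\ge1-\frac{c_t}x.$$
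Finally, $c_0\to0$ as $T\to\infty$. ∎

*Proof of Theorem 5.1(2).* Put $g(u)=(r+1)u^r-1$, so that $\int g=0$ and $-1\le g\le r$.

*The error of one round.* Let $q$ be a polynomial of degree $<r$ that majorizes $g$ on a Borel set $A$ of measure $|A|$. Then $q-g$ has degree $r$, and its leading coefficient has modulus at least 1. Remove from $A$ all points within distance $|A|/(4r)$ of the real part of a root. At least half of $A$ remains, and there $q-g\ge(|A|/4r)^r$. Summing over at most $n$ cells and using convexity gives
$$U_n^r(g)\ge\tfrac12(4r)^{-r}\sum_A|A|^{r+1}\ge\tfrac12(4rn)^{-r}.\tag{5}$$

*The stakes.* Put
$$\delta_t=n_t^{-r},\qquad b_t=\frac{\delta_t}{1+\sum_{j\le t}\delta_j^2}.$$
The sequence $b_t$ is nonincreasing, and $b_0\le\frac12$. Since $\sum\delta_t^2=\infty$, the Abel–Dini theorem gives $\sum b_t^2<\infty$ and $\sum b_t\delta_t=\infty$.

Start with $a_0=\frac12$. Let $a_{t+1}=a_t/2$ if this is at least $b_{t+1}$, and let $a_{t+1}=a_t$ otherwise. Then
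$$a_t\ge b_t,\qquad a_{t+1}^2\le\tfrac14a_t^2+4b_{t+1}^2.$$
It follows that $\sum a_t\delta_t=\infty$ and $\sum a_t^2<\infty$.

Let the $(t+1)$-st binary digit of $z_0$ be 1 exactly when $a_{t+1}=a_t/2$. Infinitely many digits are 0, because $\sum a_t=\infty$. So $z_0<1$, and the program reads exactly these digits. Its stake in round $t$ is therefore $a_t$.

*Conclusion.* Take any certificate for $K\mathbf n$. Let $V_t(x)$ be the infimum of $I_t$ over the variable $u$, with $a$ and $z$ set to their values in round $t$. By (5), Lemma A.3 applies with $E_t=U_{Kn_t}^r$. It gives $V_0\ge1$. ∎

*The example of Section 1.* Here $a_0=\frac12$ and $a_{t+1}=a_t-a_t^2$, so $a_t\to0$. Telescoping, together with $a_t=a_0\prod_{j<t}(1-a_j)$, gives
$$\sum_ta_t^2=\tfrac12,\qquad\sum_ta_t=\infty.\tag{6}$$
Lemma A.3 and (5) with $r=1$ show that every constant budget yields the bound 1.

### A.6 Proofs of Theorem 6.1 and Proposition 6.2

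*Theorem 6.1.* "Definable" refers to $(\mathbb R,+,\cdot,\exp)$ with real parameters. This structure is o-minimal [20]. In particular, definable functions are Borel, and a definable subset of $\mathbb R$ of positive measure contains an interval. By Bianconi's theorem [4], no restriction of the sine function to a nonempty open interval is definable.

Given $u_1=w$, the test succeeds with probability
$$P(w)=\int_0^w\sqrt{1-u^2}\,du=\tfrac12\big(w\sqrt{1-w^2}+\arcsin w\big).$$
So $P$ is not definable on any interval.

Take an exp-definable annotation proof. Let $V(x,a)$ be the infimum of the loop-head annotation over $u_1,u_2,u_3$. Then $V\ge1$ for $x\ge1$. For $b\in\{0,1\}$, take the annotation just after $u_1$ is sampled in branch $b$, and let $J_b(x,a,w)$ be its infimum over $u_2,u_3$ at $u_1=w$. These functions are definable.

For $0<x<1$ and $0<a\le\frac12$, write $a'=a(1-a)$ and
$$\beta=V(x,a'),\qquad\gamma_0=V(x(1-a),a'),\qquad\gamma_1=V(x(1+a),a').$$
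The conditions on an annotation proof imply
$$V(x,a)\ge\frac12\sum_b\int_0^1J_b(x,a,w)\,dw,\qquad
J_b(x,a,w)\ge\beta+P(w)(\gamma_b-\beta).\tag{7}$$

For fixed $w$, consider the ratios $(J_b-\beta)/(\gamma_b-\beta)$ as $b,x,a$ vary.

- Let $P^+(w)$ be the infimum of 1 and all ratios with $\gamma_b>\beta$.
- Let $P^-(w)$ be the supremum of 0 and all ratios with $\gamma_b<\beta$.

Both functions are definable, and (7) gives $P^-\le P\le P^+$. Considering the three possible signs of $\gamma_b-\beta$ shows that
$$J_b(x,a,w)\ge\beta+q(\gamma_b-\beta)\qquad\text{for all }q\in[P^-(w),P^+(w)].\tag{8}$$

Put $q_0=\int P^-$ and $q_1=\int P^+$. If $q_0=q_1$, the definable set $\{P^-=P^+\}$ would contain an interval, and $P$ would be definable there. Hence $q_0<q_1$.

Use (8) with $P^-$ in branch 0 and with $P^+$ in branch 1. Then (7) gives
$$V(x,a)\ge\mathbb E\,V\big(x(1+ag),a'\big),$$
where $g$ equals $-1$ with probability $q_0/2$, equals $1$ with probability $q_1/2$, and equals 0 otherwise. Since $\mathbb E g>0$, Lemma A.3 and (6) apply to $V_t=V(\cdot,a_t)$. They give $V(x,\frac12)\ge1$ for all $x>0$. ∎

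*Proposition 6.2.* Consider $\mathsf{Duel}(\psi_0,\psi_1)$ in a rational state with $x=a=\frac12$.

If $v_1\le v_0$, the exact superinvariant $\min(1,x)$ has value $\frac12$, so the system proves a bound below 1. If $v_1>v_0$, apply Lemma A.3 and (6) to the true pre-expectation, with $\mathbb E g=(v_1-v_0)/2$. The true value is then 1, so a sound system proves no such bound.

Enumerating proofs therefore semi-decides $v_1\le v_0$. The condition $v_1>v_0$ is also semi-decidable, because the lower and upper Riemann sums of both volumes are computable and converge [1]. Running the two procedures in parallel decides the comparison. ∎
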